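# A rank-one proof of the positive diagonal theorem for non-convex mixed integer quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Newby and Ali showed that, when the continuous block of the Hessian of a mixed integer quadratic program is positive definite and its Schur complement satisfies a condition on leading submatrices, a unimodular change of variables makes the diagonal of that complement positive. We prove this by writing the change of variables down as a rank-one update of the identity. The proof uses no induction, no reordering of variables and no extension of a vector to a lattice basis. It requires only that the Schur complement is not negative semidefinite, which is also necessary. A short proof of their Hessian splitting theorem is included.

**Keywords** Mixed integer quadratic programming · Unimodular matrix · Transvection · Convexification

## 1 Introduction

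This paper gives a short proof of the main theorem of Newby and Ali [1, Theorem 3.1]. That theorem prepares a non-convex mixed integer quadratic program (MIQP), whose Hessian has a positive definite continuous block, for the convexification of bilinear integer terms due to Pörn et al. [2]. The task is to find, for a given real symmetric matrix $\Lambda$, a unimodular matrix $U$ such that $U^T\Lambda U$ has a positive diagonal. Equivalently, one seeks a basis of the integer lattice on which the form $q(z)=z^T\Lambda z$ is positive.

The proof in [1] assumes that, in some ordering of the variables, two leading principal submatrices of $\Lambda$ are not negative semidefinite. It creates one positive diagonal entry with a lower triangular matrix, and then builds an upper triangular matrix by induction to obtain the others.

Bases of this kind are also known in the geometry of numbers. For nonsingular indefinite forms, Chalk [3] records the stronger fact that the values of $q$ on the basis can be made positive and bounded in terms of the determinant and the dimension. Lattice bases inside convex cones are studied by Cherednik [4] and by Fukshansky and Wang [5]. The shortest earlier argument we know is the standard one in [5, Lemma 2.1]. It takes a lattice vector in the cone, divides it by a greatest common divisor, extends the result to a lattice basis by a classical theorem (see Cassels [6]), and adds large multiples of it to the other basis vectors. Although written for an orthant, that argument applies to the cone $\{q>0\}$. The existence criterion proved below therefore also follows from known methods, and our contribution is the proof.

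We keep the idea, common to [1] and [5], of adding large multiples of one positive vector $v$. The difference is that we add them to *all* the standard basis vectors at once, with multipliers that form a vector $w$ orthogonal to $v$. The resulting matrix $I+tvw^T$ is a transvection, a classical object [7], and its inverse is $I-tvw^T$. Thus $v$ need not be primitive and is never placed in a basis. This removes both the two-stage induction of [1] and the extension theorem on which [5] relies.

Section 2 sets up the change of variables. Section 3 contains the main proof and the algorithm it yields. Section 4 treats the second theorem of [1]. Section 5 gives an example, and Sect. 6 concludes.

## 2 The change of variables

The notation and the transformation in this section are those of [1]. Consider the problem

$$
\begin{aligned}
\min_x\quad & \tfrac12 x^THx+g^Tx\\
\text{s.t.}\quad & Ax\le b,\quad Dx=e,\quad l\le x\le u,\\
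& x=(x_c,x_d)\in\mathbb R^{n_c}\times\mathbb Z^{n_d},
\end{aligned}\tag{1}
$$

where $H$ is real and symmetric and $n_c,n_d\ge1$. A square matrix is *unimodular* if it is integral with determinant $\pm1$, or equivalently if it is integral and has an integral inverse. Write

$$
H=\begin{bmatrix}H_{cc}&H_{cd}\\H_{cd}^T&H_{dd}\end{bmatrix},\qquad
V=\begin{bmatrix}U_{cc}&U_{cd}\\0&U_{dd}\end{bmatrix},
$$

with $U_{cc}$ invertible, $U_{cd}$ real and $U_{dd}$ unimodular. The map $y\mapsto Vy$ is a bijection of $\mathbb R^{n_c}\times\mathbb Z^{n_d}$. Substituting $x=Vy$ in (1) therefore gives an equivalent MIQP. Its Hessian $\Theta=V^THV$ has blocks

$$
\begin{aligned}
\Theta_{cc}&=U_{cc}^TH_{cc}U_{cc},\\
\Theta_{cd}&=U_{cc}^T(H_{cc}U_{cd}+H_{cd}U_{dd}),\\
\Theta_{dd}&=U_{cd}^TH_{cc}U_{cd}+U_{cd}^TH_{cd}U_{dd}+U_{dd}^TH_{cd}^TU_{cd}+U_{dd}^TH_{dd}U_{dd}.
\end{aligned}\tag{2}
$$

## 3 The case where $H_{cc}$ is positive definite

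Let $H_{cc}$ be positive definite and take $U_{cd}=-H_{cc}^{-1}H_{cd}U_{dd}$. Then (2) gives

$$
\Theta_{cd}=0,\qquad \Theta_{dd}=U_{dd}^T\Lambda U_{dd},\qquad\text{where }\ \Lambda=H_{dd}-H_{cd}^TH_{cc}^{-1}H_{cd}.\tag{3}
$$

It remains to choose $U_{dd}$. Below, $e_j$ denotes the $j$th standard basis vector.

**Theorem 3.1** *Let $\Lambda$ be a real symmetric matrix of order $r\ge1$. There is a unimodular matrix $U$ such that every diagonal entry of $U^T\Lambda U$ is positive if and only if $\Lambda$ is not negative semidefinite.*

*Proof* Put $q(z)=z^T\Lambda z$. The diagonal entries of $U^T\Lambda U$ are the values of $q$ on the columns of $U$, so the condition is necessary. Suppose that it holds. If $r=1$, take $U=1$.

Let $r\ge2$. The set $\{q>0\}$ is open and non-empty, so it contains a rational point outside the two hyperplanes $z_1=0$ and $z_2+\dots+z_r=0$. Clear its denominators to obtain $v\in\mathbb Z^r$, and for $t\in\mathbb Z$ set

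$$
w=\bigl(-(v_2+\dots+v_r),\,v_1,\dots,v_1\bigr)^T,\qquad U=I+t\,vw^T.\tag{4}
$$

Since $w^Tv=0$, the integral matrix $U$ has the integral inverse $I-t\,vw^T$, so it is unimodular. Its $j$th column is $e_j+tw_jv$, and hence

$$
(U^T\Lambda U)_{jj}=\Lambda_{jj}+2t\,w_j(\Lambda v)_j+t^2w_j^2\,q(v).\tag{5}
$$

By the choice of $v$ we have $q(v)>0$ and $w_j\ne0$ for every $j$. So all $r$ quadratics in (5) are positive for large $t$. □

The theorem of Newby and Ali is a special case.

**Corollary 3.2** ([1, Theorem 3.1]) *Let $H_{cc}$ be positive definite. Suppose that, after some reordering of the continuous variables among themselves and of the integer variables among themselves, at least two leading principal submatrices of $\Lambda$ are not negative semidefinite. Then some unimodular $U_{dd}$ makes every diagonal entry of the matrix $\Theta_{dd}$ in (3) positive.*

*Proof* Such a reordering only permutes the rows and columns of $\Lambda$ simultaneously. A matrix with a principal submatrix that is not negative semidefinite is not negative semidefinite itself. Hence Theorem 3.1 applies, in either ordering. □

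The value of $t$ can be made explicit. Any integer $t$ with

$$
t\,q(v)>M:=\max_j\bigl(|\Lambda_{jj}|+2|(\Lambda v)_j|\bigr)\tag{6}
$$

will do. Indeed, $\tau=t|w_j|$ satisfies $\tau\ge t\ge1$, so the right side of (5) is at least $\tau(\tau q(v)-M)>0$. This gives the following procedure.

---

**Algorithm 1** Choice of $U_{dd}$ when $n_d\ge2$ and $\Lambda$ is not negative semidefinite

i. Take $z$ with $q(z)>0$, for instance an eigenvector for the largest eigenvalue of $\Lambda$.

ii. For $N=1,2,4,\dots$ form $v=2\lfloor Nz\rfloor+e_1+e_2$, rounding componentwise, until $q(v)>0$.

iii. Define $w$ by (4), set $t=\lfloor M/q(v)\rfloor+1$ with $M$ as in (6), and return $U_{dd}=I+tvw^T$.

---

Step ii terminates because $v/(2N)\to z$. The integers $v_1$ and $v_2+\dots+v_{n_d}$ are odd, hence non-zero, as the proof requires.

Finally, let $U_{cc}$ be an orthogonal matrix that diagonalises $H_{cc}$, and let $U_{dd}$ be given by Theorem 3.1. The objective of (1) becomes

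$$
\frac12\sum_i(\Theta_{cc})_{ii}(y_c)_i^2+\frac12\sum_j(\Theta_{dd})_{jj}(y_d)_j^2+\sum_{j<k}(\Theta_{dd})_{jk}(y_d)_j(y_d)_k+g^TVy .
$$

Every square has a positive coefficient. The only non-convex terms are products of two distinct integer variables, which is the form needed in [1] to apply the scheme of [2].

## 4 The case where $H_{cc}$ is singular

When $H_{cc}$ is singular, (3) is not available. For this case, [1, Theorem 4.1] asserts that some $U_{cc}$ diagonalising $H_{cc}$ makes $\Theta$ the sum of a block diagonal matrix and a positive definite matrix. The proof there shrinks $U_{cc}$ until the second summand is diagonally dominant. The familiar device of shifting the diagonal, which in quadratic 0–1 programming goes back to Hammer and Rubin [8], shows that every diagonalising $U_{cc}$ works. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

**Theorem 4.1** *Let $H$ be any real symmetric matrix, and let $V$ be as in Sect. 2 with $U_{cc}^TH_{cc}U_{cc}$ diagonal. Let $\Delta_c$ and $\Delta_d$ be diagonal matrices, of orders $n_c$ and $n_d$, whose diagonal entries all exceed $\|\Theta_{cd}\|$. Then*

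$$
\Theta=\begin{bmatrix}\Theta_{cc}-\Delta_c&0\\0&\Theta_{dd}-\Delta_d\end{bmatrix}+\begin{bmatrix}\Delta_c&\Theta_{cd}\\\Theta_{cd}^T&\Delta_d\end{bmatrix},
$$

*where $\Theta_{cc}-\Delta_c$ is diagonal and the second summand is positive definite.*

*Proof* Only the last claim needs checking. For $y\ne0$,

$$
|2y_c^T\Theta_{cd}y_d|\le\|\Theta_{cd}\|\,(\|y_c\|^2+\|y_d\|^2)<y_c^T\Delta_cy_c+y_d^T\Delta_dy_d. \qquad\square
$$

A suitable $U_{cc}$ exists by the spectral theorem, and one may take $\Delta_c$ and $\Delta_d$ to be $1+\|\Theta_{cd}\|$ times the identity. This proves [1, Theorem 4.1].

The proof in [1] also allows the positive diagonals of $\Delta_c$ and $\Delta_d$ to be prescribed. That version follows as well. By (2), replacing $U_{cc}$ with $\varepsilon U_{cc}$ multiplies $\Theta_{cd}$ by $\varepsilon$, so the hypothesis of Theorem 4.1 holds for small $\varepsilon>0$.

## 5 A worked example

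Theorem 3.1 covers matrices that Corollary 3.2 does not. For $r\ge2$, let $H_{cc}=I$, $H_{cd}=0$ and

$$
H_{dd}=\Lambda=\mathbf 1\mathbf 1^T-(r-1)I,
$$

where $\mathbf 1\in\mathbb R^r$ is the all-ones vector. A principal submatrix of order $k$ has largest eigenvalue $k-(r-1)$. Every proper principal submatrix is therefore negative semidefinite, and the hypothesis of Corollary 3.2 fails in every ordering. However, $q(\mathbf 1)=r>0$, so Theorem 3.1 applies.

For $r=3$, take $v=(1,1,1)^T$, so that $w=(-2,1,1)^T$. The bound (6) guarantees success for $t\ge2$, and in fact $t=1$ is enough:

$$
\Lambda=\begin{bmatrix}-1&1&1\\1&-1&1\\1&1&-1\end{bmatrix},\quad
U=\begin{bmatrix}-1&1&1\\-2&2&1\\-2&1&2\end{bmatrix},\quad
U^T\Lambda U=\begin{bmatrix}7&-6&-6\\-6&4&6\\-6&6&4\end{bmatrix}.
$$

## 6 Conclusions

The positive diagonal theorem of [1] follows from the single formula (4). The relation $w^Tv=0$ makes the matrix unimodular, and the absence of zeros in $w$ makes every diagonal entry grow quadratically in $t$. The proof applies whenever $\Lambda$ is not negative semidefinite, and no transformation of the form (3) can succeed otherwise. The splitting theorem of [1] follows from a shift of the diagonal.

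We have not tried to make the entries of $U_{dd}$ small. Large entries can widen the ranges of the transformed variables, and we make no claim about solution times.

## References

1. Newby, E., Ali, M.M.: Linear transformation based solution methods for non-convex mixed integer quadratic programs. Optim. Lett. **11**, 967–981 (2017)
2. Pörn, R., Harjunkoski, I., Westerlund, T.: Convexification of different classes of non-convex MINLP problems. Comput. Chem. Eng. **23**, 439–448 (1999)
3. Chalk, J.H.H.: Small positive values of indefinite quadratic forms. Can. Math. Bull. (received December 1962)
4. Cherednik, I.V.: Nonnegative basis of a lattice. Discrete Math. Appl. **25**, 1–7 (2015)
5. Fukshansky, L., Wang, S.: Positive semigroups in lattices and totally real number fields. arXiv:2105.10458 (2021)
6. Cassels, J.W.S.: An Introduction to the Geometry of Numbers. Springer, Berlin (1959)
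7. Artin, E.: Geometric Algebra. Interscience, New York (1957)
8. Hammer, P.L., Rubin, A.A.: Some remarks on quadratic programming with 0–1 variables. Rev. Fr. Inform. Rech. Opér. **4**, 67–79 (1970)
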